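# How Many Interventions Must Be Compared at Once? A Sharp Threshold for Divergence-Based Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen, Shanmugam, Dimakis and Shakkottai bound the error of identifying the best of $K$ soft interventions using the reward gaps, a cost budget and pairwise divergences. They suggest that a matching lower bound should depend on the same data. We show that these data do not determine the difficulty of the problem, and we find how many interventions a divergence must involve before they do. Without costs the answer is $(1+o(1))\sqrt{K\ln K}$. Below this order, two instances can share all gaps and divergences and still differ polynomially in difficulty, for every algorithm. Above it, the difficulty is determined up to a constant factor. For arbitrary costs of subexponential range, we give the threshold as the value of a convex program, together with the exact exponent of the loss below it. The main tool is a low-degree test for the zero vector whose error adapts to the size and location of the nonzero coordinates.

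## 1 Introduction

A soft intervention replaces the conditional law of a node $V$ in a causal graph and leaves the other mechanisms in place. A sample taken under one intervention can therefore be reweighted to estimate the mean of a downstream target $Y$ under another. This *information leakage* can greatly shorten the search for the best intervention, especially when some interventions are expensive.

Sen et al. [1] measure leakage by a matrix of pairwise divergences $M_{kj}$. Their error bound for a budget of $T$ samples is a function of this matrix, the gaps and the costs. In their discussion they ask for a problem dependent lower bound, and expect it to be a similar function of divergences and gaps.

A small example shows the obstacle. In one family, intervention $k$ makes $V$ uniform on $\{x\in\{0,1\}^K:x_k=1\}$. In another, it puts mass $1/2$ on a common value and $1/2$ on a private value. In both, any two interventions agree on half of their mass and are disjoint elsewhere, so all pairwise $f$-divergences coincide. In the first family, the uniform mixture estimates every difference of means with variance at most $4$. In the second, the $K$ private values must be explored separately.

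One could try to repair this with divergences among triples or larger groups. This paper asks: *for a given cost budget, what is the smallest $r$ such that the gaps and all divergences among $r$ interventions determine how hard the best intervention is to find?*

### 1.1 Main Contributions

**(Sharp Threshold under Cost Budgets)** Let $w_j$ be the largest fraction of the samples that the budget allows for arm $j$. Order the arms so that $w_1\le\dots\le w_K$, and put $S=\sum_jw_j^{-2}$. When $\ln S=o(K)$, the required order is $(1+o(1))r^*$, where

$$r^*=\max\Big\{\sum_jy_j\ :\ y\ge0,\quad \sum_{i\le j}y_i^2+\sum_{i\le K}y_i^2\le2\ln(w_jS)\ \text{ for all }j\Big\}.\tag{1}$$

Without costs this is $\sqrt{K\ln K}$. With one free arm and a total fraction $B$ for all others, as in the experiments of [1], it is $(1+o(1))\sqrt{K\ln(K/B)}$.

**(Lower Bound for All Algorithms)** Below the threshold we construct two families with the same means and the same divergences of order $r$. One has error exponent of order $\Delta^2$, where $\Delta$ is the smallest gap. On the other, every adaptive algorithm has an exponent that is smaller by a power of $S$, even with full knowledge of the intervention distributions.

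**(Matching Upper Bound)** We prove that no pair of families achieves a larger power of $S$. Above the threshold the discrepancy is bounded by a constant.

**Remark 1.** The upper bound concerns the variance of the best importance sampling design, which governs the error when gaps are small (Appendix A.1). We do not give an algorithm that adapts to unknown gaps. The lower bound uses gaps that are small in terms of $K$.

### 1.2 Related Work

Fixed budget identification without leakage is studied in [2, 3], and causal bandits were introduced in [4]. After [1], bounds based on pairwise divergences were obtained for stochastic experts [5] and policy optimization [6]. Eldowa et al. [7] replace the pairwise $\chi^2$-diameter in regret bounds by a capacity of the whole family. Weissmann et al. [8] exhibit a failure of the uniform mixture design and respond by clustering the policies.

The closest bandit result is that of Shahverdikondori et al. [9]. They find the exact asymptotic fixed confidence complexity for Gaussian rewards without costs. Their formula involves all $K$ distributions jointly. We determine how much of that joint information is needed.

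Our methods descend from approximate inclusion-exclusion. Linial and Nisan [10] showed that intersections of about $\sqrt K$ sets determine the size of a union of $K$ sets up to a constant factor. The best degree-$d$ approximation to OR on $n$ bits has error $e^{-\Theta(d^2/n)}$ for $\sqrt n\le d<n$ [11, 12]. Our lower bound uses a smoothed form of the dual polynomial of Bogdanov, Mande, Thaler and Williamson [13]. Approximants that decay with the Hamming weight appear in [14].

Those results concern Boolean inputs. Here the inputs are likelihood ratios on many scales, and the permitted error depends on both the scale and the cost of each arm. Handling this dependence (Lemma 5) is what produces (1).

## 2 Problem Setting

We use the model of [1]. Write $X=(V,pa(V))$. A *family* $P=(p_1,\dots,p_K)$ consists of known, strictly positive distributions of $X$ on a finite set. Playing arm $k$ returns $X\sim p_k$ and a reward $Y\in[0,1]$. The law of $Y$ given $X$ is unknown and does not depend on the arm.

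**Means and Gaps:** Put $\theta(x)=\mathbb E[Y\mid X=x]$ and $\mu_k=\sum_xp_k(x)\theta(x)$. The best arm $k^*$ is unique. We write $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta=\min_{k\ne k^*}\Delta_k$.

**Budgets:** An algorithm draws $T$ samples. Arm $j$ costs $c_j$, and the average cost per sample may not exceed $B$. We order the arms so that $c_1\ge\dots\ge c_K$ and assume $B>c_K$. After subtracting $c_K$ from $B$ and all costs, arm $K$ is free. Let $\mathcal N$ be the set of probability vectors $\nu$ with $\sum_jc_j\nu_j\le B$, and set

$$w_j=\min(1,B/c_j),\qquad S=\sum_jw_j^{-2}\ge K,\qquad L=\ln S.$$

Two facts will be used repeatedly.

- **(F1)** Every $\nu\in\mathcal N$ satisfies $\sum_j\nu_j/w_j\le2$, because $1/w_j\le1+c_j/B$.
- **(F2)** For every probability vector $\lambda$, some $\nu\in\mathcal N$ has $\nu_j\ge\lambda_jw_j$ for all $j$. The leftover mass goes to the free arm.

**Objective:** The error $e(T,B)$ is the probability that the recommended arm is not $k^*$.

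## 3 Main Results

Section 3.1 defines the quantities involved, Section 3.2 describes the construction, and Section 3.3 states the theorems. All proofs are in the appendix.

### 3.1 Definitions

**Measuring Difficulty:** For an allocation $\nu$, let

$$p_\nu=\sum_j\nu_jp_j,\qquad D_\nu(k,l)=\sum_x\frac{(p_k(x)-p_l(x))^2}{p_\nu(x)}.$$

This bounds the per-sample variance of the mixture importance sampling estimate of $\mu_k-\mu_l$.

**Definition 1.** The *oracle variance* is

$$\sigma^2(P,\mu)=\min_{\nu\in\mathcal N}\ \max_{k\ne k^*}\ \frac{\Delta^2}{\Delta_k^2}\,D_\nu(k^*,k).$$

In the setting of [9], the optimal sample complexity at confidence $1-\delta$ is $(2+o(1))\,\sigma^2\Delta^{-2}\ln(1/\delta)$ as $\delta\to0$.

**Divergences among Several Arms:** We allow a wider class than the multi-distribution $f$-divergences of [15], since we do not require convexity.

**Definition 2.** A *divergence of order $r$* is a quantity $\sum_x\phi(p_{k_1}(x),\dots,p_{k_r}(x))$, where $\phi(tz)=t\phi(z)$ for all $t>0$. Two families are *$r$-equivalent* if all their divergences of order $r$ agree.

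In particular, $2$-equivalent families have the same matrix $(M_{kj})$.

**Definition 3.** The *price of order $r$* is

$$\Pi(r)=\sup\frac{1+\sigma^2(P',\mu)}{1+\sigma^2(P,\mu)},$$

where $P,P'$ range over $r$-equivalent families and $\mu$ over mean vectors realizable in both.

Equivalently, $\Pi(r)$ is the best factor within which a function of the means, the costs and the divergences of order $r$ can approximate $1+\sigma^2$. It is nonincreasing in $r$. The added $1$ matches [1], whose effective variance is never below $1$.

**Definition 4.** For $r>0$, let

$$\mathcal E(r)=\min_{y\ge0,\ \sum_jy_j=r}\ \ \max_{j:\,y_j>0}\Big\{\ln\frac1{w_j}+\frac12\sum_{i\le j}y_i^2+\frac12\sum_{i\le K}y_i^2\Big\},\qquad\Gamma(r)=\sqrt S\,e^{-\mathcal E(r)/2}.$$

### 3.2 Construction

The most expensive arms are *contenders*, whose means nearly tie. The other arms are *helpers*. They are clearly suboptimal, but their samples are useful.

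Each contender has its own region of values. Each value in the region is labelled by the set $J$ of helpers that visit it. In the easy family $J$ is never empty, so the helpers reveal the reward throughout the region. In the hard family some mass has $J=\emptyset$, and essentially only the contender itself can explore it. We choose the two laws of $J$ so that no $r$ helpers can tell them apart.

In Definition 4, $y_j$ is the share of the order $r$ that is absorbed by helper $j$. The three terms account for the cost of sampling that helper, the mass on which no cheaper helper is available, and the total mass over which it must spread.

### 3.3 Theoretical Guarantees

We work in the following regime.

**(R)** $K\to\infty$ along any sequence of cost budgets with $L=o(K)$. The integer $r$ is such that $r/\sqrt{KL}$ stays in a fixed compact subset of $(0,\infty)$.

Constants may depend on this subset. The condition on $L$ holds whenever $c_1/B\le e^{o(K)}$.

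**Theorem 1** (proved in Appendix B.5). *Assume (R) and fix $\eta>0$. For all large $K$,*

$$\Pi(r)\ge S^{-\eta}\,\Gamma(r).$$

*Moreover, there are $r$-equivalent families $P,P'$ with the following property. For every sufficiently small $\Delta$, there is a finite set $\mathcal M$ of mean vectors, each with minimum gap $\Delta$ and realizable in both families, such that:*

1. *On $P$, one non-adaptive algorithm that does not know $\Delta$ has $e(T,B)\le K\exp(-T\Delta^2/3)$ for all large $T$ and all reward laws with means in $\mathcal M$.*
2. *On $P'$, for every $T$ and every algorithm, some reward law with means in $\mathcal M$ gives*
$$e(T,B)\ge\frac14\exp\Big(-\frac{T\Delta^2}{S^{-\eta}\,\Gamma(r)}\Big).$$

**Theorem 2** (proved in Appendix B.4). *Assume (R). There is a constant $C$ such that, for every fixed $\eta>0$ and all large $K$,*

$$\Pi(r)\le C\big(1+S^{\eta}\,\Gamma(r)\big).$$

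**Theorem 3** (proved in Appendix B.6). *The value in (1) satisfies $\sqrt{KL/2}\le r^*\le\sqrt{KL}$. Suppose $L=o(K)$ and fix $\eta\in(0,1)$. For all large $K$,*

$$\Pi(r)\ge S^{\eta/9}\ \text{ if }r\le(1-\eta)r^*,\qquad\Pi(r)=O(1)\ \text{ if }r\ge(1+\eta)r^*.$$

**Comparison with [1]:** For $r\ge2$, the hardness parameter $\bar H$ of [1] is the same for the two families of Theorem 1. So is any refinement built from other pairwise divergences. An upper bound of this form must hold on $P'$, and a lower bound of this form must hold on $P$. Hence, for every cost budget in (R), the two must differ by a power of $S$ in the error exponent. This remains true for all orders up to $(1-\eta)r^*$.

**Comparison with [10]:** The size of a union is determined up to a constant factor at order $\sqrt K$, and the approximation improves gradually up to that order. Here, even without costs, a factor $K^{1/2-o(1)}$ remains at order $\sqrt K$. It disappears at a sharp threshold that is larger by a factor $\sqrt{\ln K}$.

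## 4 Discussion and Future Work

Information leakage is a joint property of many interventions. Tight instance dependent guarantees must use mixtures of many arms, or other information of order at least about $r^*$. Three questions remain.

**Critical window:** Our bounds agree up to $S^{o(1)}$. We do not know the second-order term of the threshold.

**Exponentially unequal costs:** When $\ln S$ is proportional to $K$, our Gaussian tail estimates are no longer sharp, and we expect (1) to change.

**Small alphabets:** In our construction $V$ takes exponentially many values. A polynomial bound on the alphabet size might lower the threshold.

## References

[1] R. Sen, K. Shanmugam, A. G. Dimakis, S. Shakkottai. Identifying best interventions through online importance sampling. ICML 2017. arXiv:1701.02789.

[2] J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT 2010.

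[3] A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT 2016.

[4] F. Lattimore, T. Lattimore, M. Reid. Causal bandits: learning good interventions via causal inference. NIPS 2016.

[5] R. Sen, K. Shanmugam, S. Shakkottai. Contextual bandits with stochastic experts. AISTATS 2018.

[6] M. Papini, A. M. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. ICML 2019.

[7] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

[8] S. Weissmann, T. Freihaut, C. Vernade, G. Ramponi, L. Döring. Clustered KL-barycenter design for policy evaluation. arXiv:2503.02735.

[9] M. Shahverdikondori, A. M. Abouei, A. Rezaeimoghadam, N. Kiyavash. Pure exploration beyond reward feedback: the role of post-action context. arXiv:2502.03061.

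[10] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.

[11] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica, 1996.

[12] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.

[13] A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

[14] A. Sherstov. Algorithmic polynomials. arXiv:1801.04607.

[15] D. García-García, R. Williamson. Divergences and risks for multiclass experiments. COLT 2012.

[16] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.

[17] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[18] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[19] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

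## Appendix A: Interpretation of the Results

### A.1 The Oracle Variance and the Error Probability

Both parts of the next lemma are standard. The estimator is the balance heuristic of [16].

**Lemma 1.** *Let $\kappa=\max_{k,l,x}p_k(x)/p_l(x)$.*

*(i) Play each arm $j$ exactly $T\nu_j$ times, and recommend the maximizer of $\hat\mu_k=T^{-1}\sum_tY_t\,p_k(X_t)/p_\nu(X_t)$. The error is at most*

$$\sum_{k\ne k^*}\exp\Big(-\frac{T\Delta_k^2}{2D_\nu(k^*,k)+2\kappa\Delta_k}\Big).$$

*(ii) Let $\theta,\theta'$ be Bernoulli mean functions with values in $[1/4,3/4]$ and different best arms. Let $\nu\in\mathcal N$ be the expected allocation of an algorithm under $\theta$. Under one of the two laws its error is at least*

$$\tfrac14\exp\Big(-6T\sum_xp_\nu(x)\,(\theta(x)-\theta'(x))^2\Big).$$

*Proof.* (i) The summands of $T(\hat\mu_{k^*}-\hat\mu_k)$ are independent and bounded by $\kappa$ in absolute value. Their means add to $T\Delta_k$, and their second moments add to at most $TD_\nu(k^*,k)$. Apply Bernstein's inequality.

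(ii) Combine the divergence decomposition and the Bretagnolle–Huber inequality [17, Lemma 15.1 and Theorem 14.2] with $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. ∎

Fix $P$ and shrink $\theta$ linearly towards $1/2$. This leaves $\sigma^2$ unchanged, and part (i) eventually gives error exponent at least $\Delta^2/(3\sigma^2)$. Conversely, for any $\nu$, choose $k$ attaining the maximum in Definition 1 and put

$$\theta'=\theta+\frac{2\Delta_k\,(p_k-p_{k^*})}{p_\nu\,D_\nu(k^*,k)}.$$

Under $\theta'$, arm $k$ beats $k^*$ by $\Delta_k$. Part (ii) limits the exponent to $24\Delta^2/\sigma^2$ on one of the two instances.

### A.2 The Threshold for Particular Budgets

**No costs.** Here $S=K$ and $\mathcal E(r)=r^2/K$. For $r\sim\beta\sqrt{K\ln K}$,

$$\Pi(r)=K^{(1-\beta^2)/2+o(1)}\ \text{ if }0<\beta\le1,\qquad\Pi(r)=O(1)\ \text{ if }\beta>1.$$

**Difficult arms** (setting S1 of [1]). Let the fraction of free arms tend to $f\in[0,1)$, and let the other arms share a budget $B=K^{-b}$. By convexity, $y$ in (1) may be taken constant on each class. Let $U_1\ln K$ and $U_2\ln K$ be its squared norms on the difficult and free arms. In the limit we maximize $\sqrt{(1-f)U_1}+\sqrt{fU_2}$ subject to

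$$U_1+U_2/2\le1+b,\qquad U_1+U_2\le1+2b.$$

The three cases below correspond to the first constraint, both constraints, or the second constraint being active:

$$\frac{r^*}{\sqrt{K\ln K}}\to\begin{cases}\sqrt{(1+f)(1+b)},&f\le\frac b{2+b},\\[3pt]\sqrt{1-f}+\sqrt{2bf},&\frac b{2+b}\le f\le\frac{2b}{1+2b},\\[3pt]\sqrt{1+2b},&f\ge\frac{2b}{1+2b}.\end{cases}$$

## Appendix B: Proofs

### B.1 Preliminaries

**Lemma 2.** *For $r>0$ and $s\ge1$,*

$$\frac{r^2}K\le\mathcal E(r)\le\frac{r^2}K+\frac L2,\qquad\mathcal E(r)+(s^2-1)\frac{r^2}{2K}\le\mathcal E(sr)\le s^2\mathcal E(r).$$

*Moreover, $\mathcal E(r^*)=L$.*

*Proof.* The objective in Definition 4 is lower semicontinuous, so its minimum is attained. The last index in the support of $y$ gives a value of at least $\|y\|_2^2\ge r^2/K$. The constant vector gives the upper bound, since $\ln(1/w_j)\le L/2$. The other two inequalities follow by rescaling $y$. They show that $\mathcal E$ is continuous and strictly increasing.

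A vector feasible in (1) has objective at most $L$. Conversely, suppose the objective is at most $L$, so that $\|y\|_2^2\le L$. An index $j$ before the support satisfies its constraint because $\ln(1/w_j)+\|y\|_2^2/2\le L$. The constraint of any other index $j$ follows from that of the last support index not exceeding $j$. Thus $\mathcal E(r)\le L$ exactly when $r\le r^*$. ∎

Under (R), we have $\mathcal E(r)=\Theta(L)$, $L=o(r)$ and $\sqrt K=o(r)$.

A function of $K$ coordinates has *order* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. Orders add under multiplication. They do not increase under coordinatewise substitutions or averaging.

We will use the Fejér polynomial $\Phi_R$ of degree $R-1$, defined by $\Phi_R(\sin^2\vartheta)=\sin^2(R\vartheta)/(R^2\sin^2\vartheta)$. On $[0,1]$,

$$\Phi_R(0)=1,\qquad0\le\Phi_R(t)\le\min\Big(1,\frac1{R^2t}\Big),\qquad\Phi_R(t)\ge\frac4{\pi^2}\ \text{ if }R^2t\le1.\tag{2}$$

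The last bound follows from $2\vartheta/\pi\le\sin\vartheta\le\vartheta$ on $[0,\pi/2]$.

Both main proofs split the arms into $G$ consecutive *blocks* of sizes $n_g\in\{n,n+1\}$, where $n=\lfloor K/G\rfloor$. The constant $G$ is chosen large before $K\to\infty$. Dependence on $G$ is marked by $O_G$.

### B.2 Expanding the Indicator of Zero

**Lemma 3.** *There are functions $e_0\equiv1,e_1,e_2,\dots$ on the nonnegative integers with $\sum_ue_u(a)=\mathbf 1\{a=0\}$. For $u\ge1$ they satisfy*

$$e_u(0)=0,\qquad|e_u(a)|\le4e^{-u/2},\qquad e_u(a)=\int\cos(2\omega\sqrt a)\,m_u(d\omega),$$

*where $m_u$ is a signed measure on $[-\sqrt u,\sqrt u]$ of total variation $e^{O(u)}$.*

*Proof.* Let $\mathcal L_a(v)=\sum_i\binom ai(-v)^i/i!$ be the Laguerre polynomial. It satisfies $\int_0^\infty\mathcal L_a(v)e^{-v}dv=\mathbf 1\{a=0\}$, and $|\mathcal L_a(v)|\le e^{v/2}$ for $v\ge0$ [18, (5.1.1) and (7.21.3)]. Put

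$$e_u(a)=\int_{u-1}^u(\mathcal L_a(v)-1)\,e^{-v}\,dv.$$

All claims except the cosine representation are immediate.

For that claim, $\mathcal L_a(v)$ is the residue at $0$ of $(1+t)^ae^{-v/t}\,dt/t$. After substituting $t=e^z-1$, it is the constant Laurent coefficient of $e^{az-v/z}h_v(z)$, where

$$h_v(z)=\frac{ze^z}{e^z-1}\exp\Big(\frac vz-\frac v{e^z-1}\Big)=\sum_{j\ge0}h_{v,j}\,z^j.$$

The function $h_v$ is analytic for $|z|<2\pi$ and has real coefficients. Cauchy's estimate on the unit circle gives $|h_{v,j}|\le e^{O(1+v)}$. The constant coefficient of $z^je^{az-v/z}$ is

$$\sum_{i\ge0}\frac{a^i(-v)^{i+j}}{i!\,(i+j)!}=\frac{(-v)^j}{j!}\,\mathbb E\cos\big(2\sqrt{av}\,Z_j\big),$$

where $Z_j$ has density proportional to $(1-t^2)^{j-1/2}$ on $[-1,1]$. This is Poisson's integral for the Bessel function. Summing over $j$ represents $\mathcal L_a(v)$ by a measure on $[-\sqrt v,\sqrt v]$ of total variation $e^{O(1+v)}$, independent of $a$. Subtract a unit mass at $\omega=0$ and integrate against $e^{-v}dv$. ∎

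The next lemma shows that frequencies attached to disjoint counts combine in Euclidean norm. This lets us separate many scales without increasing the leading term of the degree.

**Lemma 4.** *Let $h,\epsilon\in(0,1)$ and $\|\omega\|_2^2\le U$. On $\{a\ge0:\sum_\ell a_\ell\le n\}$, the product $\prod_\ell\cos(2\omega_\ell\sqrt{a_\ell})$ is within $\epsilon$ of a polynomial in $a$ of degree at most*

$$(1+h)\sqrt{nU}+h^{-1}\ln\frac2{h\epsilon}+1.$$

*Proof.* We may assume $U>0$. Put $\Omega=2\sqrt{nU}$. The product is the average of $\cos(\Omega t)$ over all signs in

$$t=\frac1{\sqrt{nU}}\sum_\ell\pm\,\omega_\ell\sqrt{a_\ell},$$

and $|t|\le1$ by Cauchy–Schwarz.

A function analytic and bounded by $M$ inside the Bernstein ellipse with parameter $e^h$ differs on $[-1,1]$ from its degree-$D$ Chebyshev truncation by at most $2Me^{-hD}/(e^h-1)$ [19, Theorem 8.2]. For $\cos(\Omega t)$ we may take $M=e^{\Omega\sinh h}\le e^{h(1+h)\Omega}$. Hence

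$$D=\Big\lceil(1+h)\Omega+h^{-1}\ln\frac2{h\epsilon}\Big\rceil$$

suffices. Averaging the truncation over the signs removes every monomial with an odd power of some $\sqrt{a_\ell}$. What remains is a polynomial in $a$ of degree at most $D/2$. ∎

### B.3 A Zero Test with Input-Dependent Error

Assume (R), and put

$$E=\mathcal E(r)-\eta L,\qquad\varepsilon=e^{-E}.$$

Decreasing $\eta$ strengthens Theorem 2, so we may assume $E>0$. Let $\mathcal Z=(\{0\}\cup[1,\infty))^K$. For nonzero $\zeta\in\mathcal Z$, define the tolerance

$$\tau(\zeta)=\frac1{\|\zeta\|_\infty}+\varepsilon\sum_j\frac{\zeta_j}{w_j}\ \ge\ 2\sqrt\varepsilon.$$

**Lemma 5.** *For large $K$ there is a function $q$ on $\mathcal Z$, of order at most $r-5\sqrt K$, with $q(0)=1$ and $|q(\zeta)|\le\tau(\zeta)/L$ for all $\zeta\ne0$.*

*Proof.* Put $t=L/G$ and $m=\lceil E/t\rceil$. The *level* of a nonzero coordinate is $\min(m,\lfloor t^{-1}\ln\zeta_j\rfloor)$. A *cell* is a pair consisting of a block and a level. There are $N=O_G(1)$ cells.

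Number the cells in nondecreasing order of level. Let cell $i$ have block $g(i)$ and level $\ell(i)$, and let $a_i$ count its coordinates. Let $\bar w_g$ be the largest $w_j$ in block $g$. By Lemma 3,

$$\mathbf 1\{\zeta=0\}=\sum_{u\in\mathbb Z_{\ge0}^N}\ \prod_ie_{u_i}(a_i).$$

Write $|u|=\sum_iu_i$, and call cell $i$ *active* if $u_i>0$. The term indexed by $u$ has absolute value at most $4^Ne^{-|u|/2}$. It vanishes unless every active cell is occupied.

Keep the terms in which every active cell $i$ satisfies both

$$\tfrac12(u_1+\dots+u_i)\le(\ell(i)+2)\,t,\tag{3}$$

$$\tfrac12|u|+\ell(i)\,t+\ln(1/\bar w_{g(i)})\le E+t.\tag{4}$$

**Terms violating (3).** Group these by the first violating cell $i$. Summing freely over $u_{i+1},\dots,u_N$ gives the indicator that all later cells are empty. The group therefore vanishes unless $\ell(i)$ is the highest occupied level. Its absolute value is at most

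$$4^N\sum_{U>2(\ell(i)+2)t}(U+1)^Ne^{-U/2}\le L^{O_G(1)}e^{-(\ell(i)+2)t}.$$

If $\ell(i)<m$, then $\|\zeta\|_\infty\le e^{(\ell(i)+1)t}$. If $\ell(i)=m$, then $\tau(\zeta)\ge\varepsilon e^{mt}\ge1$. In both cases the group is at most $L^{O_G(1)}e^{-t}\tau(\zeta)$.

**Terms satisfying (3) but violating (4).** Only $L^{O_G(1)}$ terms satisfy (3). If such a term violates (4) at cell $i$ and is nonzero, that cell contains a coordinate with $\zeta_j/w_j\ge e^{\ell(i)t}/\bar w_{g(i)}$. The term is then at most $4^Ne^{-t}\tau(\zeta)$.

Since $t=L/G$, the discarded terms total $o(\tau(\zeta)/L)$. So the kept sum is $o(\tau(\zeta)/L)$ for $\zeta\neq0$, uniformly in $\zeta$. It equals $1$ at $\zeta=0$.

**Degree of a kept term.** Let $U_g$ be the sum of $u_i$ over the cells of block $g$. Suppose $U_g>0$, and let $i$ be the last active cell belonging to one of the blocks $1,\dots,g$. Then $u_1+\dots+u_i\ge U_1+\dots+U_g$ and $\bar w_{g(i)}\le\bar w_g$. Adding (3) and (4) gives

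$$\ln\frac1{\bar w_g}+\frac12\sum_{g'\le g}U_{g'}+\frac12\sum_{g'\le G}U_{g'}\le E+3t.\tag{5}$$

Define $y_j=0$ on block $1$, and $y_j=\sqrt{U_g/n_{g+1}}$ on block $g+1$ for $g<G$. Put

$$r'=\sum_jy_j=\sum_{g<G}\sqrt{n_{g+1}U_g}.$$

Arms in block $g+1$ have $w_j\ge\bar w_g$. If $r'>0$ and $G\ge6/\eta$, then (5) gives $\mathcal E(r')\le\mathcal E(r)-\eta L/2$. By Lemma 2, $r'<r$ and $(r'/r)^2\le\mathcal E(r')/\mathcal E(r)$. Hence $r'\le(1-c\eta)r$, with $c>0$ independent of $G$. Also (5) gives $U_G=O(L)$, so $\sqrt{n_GU_G}=O(r/\sqrt G)$.

By Lemma 3, the term is an integral of products of cosines against a measure of total variation $S^{O_G(1)}$. The frequencies in block $g$ have squared norm at most $U_g$, and its counts add to at most $n_g$. Apply Lemma 4 in each block, with $h=1/G$ and $\epsilon$ a sufficiently small power of $S$. The resulting polynomials depend continuously on the frequencies, so they can be integrated. This approximates the whole kept sum within $o(\sqrt\varepsilon/L)$ by a polynomial in the counts of degree at most

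$$(1+1/G)(1+o(1))\Big((1-c\eta)r+O(r/\sqrt G)\Big)+O_G(L).$$

For $G$ large and then $K$ large, this is at most $r-5\sqrt K$. Each count has order one. Adding a constant of size $o(\sqrt\varepsilon/L)$ makes the value at zero exactly $1$, and gives $q$. ∎

**Lemma 6.** *For large $K$ there is a nonnegative function $\mathcal A$ on $[0,\infty)^K$, of order at most $r-4\sqrt K$, with the following properties. Write $z=\sum_j\zeta_j$. Then $\mathcal A(\zeta)\ge1/2$ when $z\le1/2$, and*

$$\mathcal A(\zeta)\le\varphi(z)+\varepsilon\sum_j\frac{\zeta_j}{w_j}$$

*for a function $\varphi\ge0$ with $\int_0^\infty\varphi=O(1)$.*

*Proof.* We first make $q$ nonnegative. Let $\zeta^{>s}$ be $\zeta$ with all coordinates at most $s$ set to zero. On $\mathcal Z$, put

$$q_+(\zeta)=q(\zeta)+\frac2L\Big(\int_1^\infty q(\zeta^{>s})\,\frac{ds}{s^2}+\varepsilon\sum_j\frac{\zeta_j}{w_j}\Big).$$

Let $\zeta\ne0$. The range $s\ge\|\zeta\|_\infty$ contributes exactly $1/\|\zeta\|_\infty$ to the integral. The remaining range contributes at most $\tau(\zeta)/L$ in absolute value. The bracket therefore lies between $(1-1/L)\tau$ and $(1+1/L)\tau$, so $0\le q_+\le4\tau/L$. Also $q_+(0)\in[1,2]$.

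Next multiply $q_+$ by $\Phi_{\lceil\sqrt K\rceil}(|\mathrm{supp}\,\zeta|/K)$, which has order at most $\sqrt K$. By (2), this replaces $1/\|\zeta\|_\infty$ by $1/\|\zeta\|_1$ in the upper bound.

For general $\zeta\ge0$, form $\tilde\zeta\in\mathcal Z$ by replacing each coordinate below $1$ with an independent Bernoulli variable of that mean. Let $\mathcal A(\zeta)$ be the expectation of the above product at $\tilde\zeta$.

We have $1-z\le\mathbb P(\tilde\zeta=0)\le e^{-z}$, which gives the lower bound. The sum $\|\tilde\zeta\|_1$ has mean $z$ and variance at most $z$. Chebyshev's inequality gives

$$\mathbb E\,\frac{\mathbf 1\{\tilde\zeta\ne0\}}{\|\tilde\zeta\|_1}\le\min\Big(1,\frac6z\Big)\le\frac7{1+z}.$$

Consequently

$$\mathcal A(\zeta)\le2e^{-z}+\frac{28}{L(1+z)}+\frac{4\varepsilon}L\sum_j\frac{\zeta_j}{w_j}.$$

When $z>1/\varepsilon$, the middle term is at most $28\varepsilon z/L$. So for $L\ge32$ we may take

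$$\varphi(z)=2e^{-z}+\frac{28}{L(1+z)}\mathbf 1\{z\le1/\varepsilon\}.$$

Its integral is bounded because $\ln(1/\varepsilon)=O(L)$. ∎

### B.4 Proof of Theorem 2

Let $P,P'$ be $r$-equivalent, with common mean vector $\mu$. We build a sum of divergences of order $r$ that bounds $\sigma^2(P',\mu)$ from above and is controlled by $\sigma^2(P,\mu)$.

Let $\nu$ be optimal for $P$. The function $D'_{\nu'}$ of the family $P'$ is continuous and convex in $\nu'$. By the minimax theorem, there is a probability vector $\gamma$ with $\gamma_{k^*}=0$ such that

$$\sigma^2(P',\mu)=\min_{\nu'\in\mathcal N}\ \sum_{k\ne k^*}\gamma_k\frac{\Delta^2}{\Delta_k^2}D'_{\nu'}(k^*,k).\tag{6}$$

Put $\lambda_k=\frac12(\gamma_k+w_k^{-2}/S)$ and $F=\max(1,\sqrt{\varepsilon S})$. These parameters stay fixed when we pass between the two families.

**The functional.** Fix a point of either family and write $p_j$ for its probabilities. Let $\delta_k=(\Delta/\Delta_k)|p_k-p_{k^*}|$ for $k\ne k^*$. Arms with $\delta_k=0$ are omitted from sums over $k$.

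- If $p_k>p_{k^*}$, put $b_k=\lambda_kw_k\delta_k$. Let $N_k$ count the arms $j$ with $p_j>p_{k^*}$ and $b_j\ge b_k$.
- If $p_k<p_{k^*}$, put $b_k=w_{k^*}\delta_k$ and $N_k=1$.

Define

$$W_k=\int_0^{1/b_k}\Phi_{\lceil\sqrt{Kb_ks}\rceil}\Big(\frac{N_k}K\Big)^3\,\mathcal A\Big(\frac sF(\nu_jp_j)_j\Big)\,ds,\qquad\mathcal D=\sum_x\sum_k\gamma_k\delta_k^2W_k.$$

Substitute $s=v/b_k$ and expand the integrand. Each resulting term of $\delta_k^2W_k$ is homogeneous of degree one. It involves arms $k$ and $k^*$, at most $3\sqrt K$ arms from $\Phi^3$, and at most $r-4\sqrt K$ arms from $\mathcal A$. Thus $\mathcal D$ is a sum of divergences of order $r$, and $\mathcal D(P)=\mathcal D(P')$.

By (2), the value of $\Phi$ in the integrand is at most $\min(1,1/(sb_kN_k))$. It is at least $4/\pi^2$ when $sb_kN_k\le1/4$, because its index $R$ satisfies either $R=1$ or $R^2\le4Kb_ks$.

**Lower bound on $P'$.** At every point,

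$$N_kb_k\le\sum_j\lambda_jw_jp_j+w_{k^*}p_{k^*}.$$

Let $\nu'\in\mathcal N$ be the average of $\nu$ and the two allocations that (F2) gives for $\lambda$ and for the point mass at $k^*$. Then $p_\nu+N_kb_k\le3p_{\nu'}$.

For $s\le1/(12p_{\nu'})$, the integrand is at least $\frac12(4/\pi^2)^3$. Hence $W_k\ge1/(400p_{\nu'})$. By (6),

$$\sigma^2(P',\mu)\le400\,\mathcal D(P').$$

**Upper bound on $P$.** Lemma 6 and $\int_0^\infty s\min(1,s^{-3})\,ds=3/2$ give

$$W_k\le\frac{O(F)}{p_\nu}+\frac{3\varepsilon}{2F\,b_k^2N_k^2}\sum_j\frac{\nu_jp_j}{w_j}.$$

The first term contributes $O(F)\,\sigma^2(P,\mu)$ to $\mathcal D(P)$.

For the second term, consider first the arms with $p_k>p_{k^*}$. The AM–GM inequality gives

$$\frac{\gamma_k\delta_k^2}{b_k^2}=\frac{\gamma_k}{\lambda_k^2w_k^2}\le S.$$

Sorting these arms by $b_k$ shows that $\sum_kN_k^{-2}\le2$. The remaining arms have $\sum_k\gamma_k\delta_k^2/b_k^2\le w_{k^*}^{-2}\le S$. So at every point,

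$$\sum_k\frac{\gamma_k\delta_k^2}{b_k^2N_k^2}\le3S.$$

Summing over $x$ and using (F1), the second term contributes at most $9\varepsilon S/F\le9F$.

We conclude that $\sigma^2(P',\mu)\le O(F)\,(1+\sigma^2(P,\mu))$. Since $\sqrt{\varepsilon S}=S^{\eta/2}\Gamma(r)$, the theorem follows. ∎

### B.5 Proof of Theorem 1

The next lemma adapts the dual polynomial of [13]. Replacing their threshold function by a ramp gives the bound for a single coordinate.

**Lemma 7.** *Suppose $L\to\infty$, $L=o(n)$ and $0<U=O(L)$. There are a signed measure $\psi$ on the subsets of an $n$-element set and a number $A\le e^{U/2+o(L)}$ such that*

$$\psi(\emptyset)=1,\qquad\sum_J|\psi(J)|\le A,\qquad\sum_{J\ni j}|\psi(J)|\le\frac{2A}n\ \text{ for each }j.$$

*Moreover, $\sum_J\psi(J)(-1)^{|J\cap I|}=0$ whenever $|I|\le\sqrt{nU}$.*

*Proof.* For uniform $s\in\{\pm1\}^n$, let

$$f(s)=\min\Big(1,\ \Big(n^{-1/2}\sum_js_j-\sqrt U\Big)_+\Big),$$

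and let $\hat f(J)$ be its Fourier coefficients. Put

$$\psi(J)=(-1)^{|J|}\frac{\hat f(J)^2}{\hat f(\emptyset)^2},\qquad A=\frac{e^{-U/2}}{\hat f(\emptyset)^2}.$$

Parseval's identity and Hoeffding's inequality give $\sum_J\hat f(J)^2\le\mathbb P(f>0)\le e^{-U/2}$.

The half-difference of $f$ in coordinate $j$ is at most $n^{-1/2}$. It is nonzero with probability at most $2\mathbb P(f>0)$. Hence $\sum_{J\ni j}\hat f(J)^2\le2e^{-U/2}/n$.

The binomial moderate deviation estimate, which follows from Stirling's formula, gives

$$\hat f(\emptyset)\ge\mathbb P\Big(\sum_js_j\ge\sqrt n\,(\sqrt U+1)\Big)\ge e^{-U/2-o(L)},$$

uniformly for $U=O(L)$. This bounds $A$.

Finally, let $s'$ be $s$ with all coordinates outside $I$ negated. Then

$$\sum_J(-1)^{|J|+|J\cap I|}\hat f(J)^2=\mathbb E[f(s)f(s')].$$

Since $\sum_js_j+\sum_js'_j\le2|I|$, the two factors cannot both be positive when $|I|\le\sqrt{nU}$. ∎

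**Two measures on sets of helpers.** Put $r_1=(1+G^{-1/4})r$, and let $y$ attain $\mathcal E(r_1)$. Let $U_g$ be the sum of $y_j^2$ over block $g$. Since $U_G=O(L)$, Cauchy–Schwarz and Lemma 2 give, for large $G$ and $K$,

$$\sum_{g<G}\sqrt{n_{g+1}U_g}\ge(1-o(1))\big(r_1-O(r/\sqrt G)\big)>r,\qquad\mathcal E(r_1)\le\mathcal E(r)+\frac{\eta L}2.\tag{7}$$

The helpers are the arms in blocks $2,\dots,G$. For $g<G$ with $U_g>0$, apply Lemma 7 on block $g+1$ with $U=U_g$, obtaining $\psi_g$ and $A_g$. If $U_g=0$, let $\psi_g$ be the unit mass at $\emptyset$ and put $A_g=1$. Let $\psi$ be the product of the $\psi_g$, and put $A=\prod_gA_g$.

By (7), any set of at most $r$ helpers meets some block $g+1$ in fewer than $\sqrt{n_{g+1}U_g}$ elements. So $\psi$ annihilates every parity of at most $r$ coordinates. Write $\psi=\pi'-\pi$ for its positive and negative parts. These two measures have the same marginals on any $r$ helpers, and

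$$\pi'(\emptyset)=1,\qquad\pi(\emptyset)=0,\qquad|\pi|=|\pi'|\le A,\qquad\pi(j\in J)\le2A/n.$$

Let $\underline w_g$ be the smallest $w_j$ in block $g$, and put

$$Q=\sum_{g<G:\ U_g>0}\frac{A\cdot A_1\cdots A_g}{\underline w_{g+1}}.$$

The last summand is at least $A^2$. To bound summand $g$, take the last index $j$ in block $g$ with $y_j>0$. It has $w_j\le\underline w_{g+1}$, so Definition 4 bounds the summand by $e^{\mathcal E(r_1)+o(L)}$. Thus

$$A^2\le Q\le S^\eta e^{\mathcal E(r)}.\tag{8}$$

**The families.** Let $o$ be the last arm of block $1$, and let $\mathcal C$ consist of the other arms of that block. Since these are the most expensive arms, $S_0=\sum_{i\in\mathcal C}w_i^{-2}\ge S/(2G)$. For $i\in\mathcal C$, put

$$\lambda_i=\frac{w_i^{-2}}{S_0},\qquad\alpha=(80GQ)^{-1/2},\qquad\alpha_i=\alpha\sqrt{\lambda_i}.$$

The sample space of $P$ has a point $(i,J)$ of weight $\pi(J)$ for each $i\in\mathcal C$ and $J\in\mathrm{supp}\,\pi$. It also has a common point $x_0$ and a point $x_j$ for each helper $j$, all of weight $1$. We specify densities with respect to these weights.

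- Every arm has a small density $\xi>0$ everywhere.
- Arm $i\in\mathcal C$ has additional density $\alpha_i$ on the points $(i,J)$.
- Helper $j$ has additional density $\frac{n\lambda_i}{8A}\mathbf 1\{j\in J\}$ at each $(i,J)$.

The additional densities have mass at most $1/4$ per arm. Choose $\xi$ so that it also contributes mass at most $1/4$, and so that $K\xi\le\alpha/\sqrt{S_0}$. Arms of block $1$ put their remaining mass on $x_0$. Helper $j$ splits its remaining mass equally between $x_0$ and $x_j$, so each receives at least $1/4$.

Define $P'$ in the same way, with $\pi'$ in place of $\pi$. The probabilities of $x_0$ and the $x_j$ agree in the two families. For a set $I$ of at most $r$ arms, the densities at $(i,J)$ depend on $J$ only through $J\cap I$. Homogeneity and the equality of marginals show that $P$ and $P'$ are $r$-equivalent.

**Variance in $P$.** By (F2), choose $\nu\in\mathcal N$ with $\nu_j\ge w_j/K$ for all $j$. Every $J\in\mathrm{supp}\,\pi$ is nonempty. If the last block meeting $J$ is $g+1$, then $U_g>0$ and

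$$p_\nu(i,J)\ge\pi(J)\,\frac{\underline w_{g+1}\lambda_i}{16GA}.$$

Such sets have total $\pi$-mass at most $A_1\cdots A_g$. So the points $(i,J)$ contribute at most $16G\alpha^2Q$ to $D_\nu(o,i)$. The point $x_0$ contributes at most $4\alpha^2A^2$, and no other point contributes. By (8), $D_\nu(o,i)\le1/4$. The triangle inequality for $\sqrt{D_\nu}$ gives

$$D_\nu(k,l)\le1\quad\text{for all }k,l\text{ in block }1.\tag{9}$$

**Variance in $P'$.** For any $\nu'\in\mathcal N$, we have $p'_{\nu'}(i,\emptyset)=\nu'_i\alpha_i+\xi$. By (F1),

$$\sum_{i\in\mathcal C}\lambda_i\,\frac{p'_{\nu'}(i,\emptyset)}{\alpha_i^2}=\frac1{\alpha^2}\sum_{i\in\mathcal C}(\nu'_i\alpha_i+\xi)\le\frac3{\alpha\sqrt{S_0}}.$$

Therefore some $i\in\mathcal C$ satisfies

$$\frac{\alpha_i^2}{p'_{\nu'}(i,\emptyset)}\ \ge\ H:=\frac{\alpha\sqrt{S_0}}3\ \ge\ 24\,S^{-\eta}\,\Gamma(r).\tag{10}$$

The last inequality holds for large $K$ by (8).

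**Rewards.** Let $\theta_0$ equal $1/3$ at the helper points $x_j$ and $1/2$ elsewhere. It gives the same means in both families. The arms of block $1$ tie, and every helper is worse by at least $1/24$.

On $P'$, use Bernoulli rewards with mean functions

$$\theta^o=\theta_0-\sum_{i\in\mathcal C}\frac\Delta{\alpha_i}\mathbf 1_{(i,\emptyset)},\qquad\theta^i=\theta^o+\frac{2\Delta}{\alpha_i}\mathbf 1_{(i,\emptyset)}\quad(i\in\mathcal C).$$

For small $\Delta$ these take values in $[1/4,3/4]$. Under $\theta^k$ the best arm is $k$ and the minimum gap is $\Delta$. The other gaps in block $1$ are $\Delta$ or $2\Delta$, and the helper gaps are at least $1/24$. Let $\mathcal M$ be the set of these mean vectors $\mu^k$.

They are also realizable in $P$, because the linear map $\theta\mapsto\mu$ of $P$ is onto $\mathbb R^K$. Indeed, constants give the all-ones vector. The indicator of $x_j$ then gives the coordinate vector of helper $j$. The indicator of the points $(i,\cdot)$ then gives the coordinate vector of $i\in\mathcal C$. Hence each $\mu^k$ is obtained by a perturbation of $\theta_0$ that tends to zero with $\Delta$.

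**Conclusion.** On $P$, round $T\nu$ down and give the remaining samples to the free arm. Apply Lemma 1(i) with (9). The number $\kappa$, the variances involving helpers and the lower bound on the helper gaps do not depend on $\Delta$. For small $\Delta$ and large $T$, every term is therefore at most $e^{-T\Delta^2/3}$. This proves claim 1. The same observations give $\sigma^2(P,\mu^o)\le1$.

On $P'$, let $\nu'$ be the expected allocation of an algorithm under $\theta^o$, and choose $i$ by (10). Lemma 1(ii), applied to $\theta^o$ and $\theta^i$, gives error at least $\frac14\exp(-24T\Delta^2/H)$. This proves claim 2.

Finally, (10) gives $\sigma^2(P',\mu^o)\ge H$. Hence $\Pi(r)\ge H/2\ge S^{-\eta}\Gamma(r)$. ∎

### B.6 Proof of Theorem 3

Lemma 2 gives $\mathcal E(r^*)=L$, and hence $KL/2\le(r^*)^2\le KL$. Its scaling inequality then yields

$$\mathcal E\big((1-\eta)r^*\big)\le L-\frac{\eta L}4,\qquad\mathcal E\big((1+\eta)r^*\big)\ge L+\frac{\eta L}2.$$

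So $\Gamma\ge S^{\eta/8}$ at $\lfloor(1-\eta)r^*\rfloor$, and $\Gamma\le S^{-\eta/4}$ at $\lceil(1+\eta)r^*\rceil$. Both orders satisfy (R). Apply Theorems 1 and 2 with $\eta/72$ in place of $\eta$. Since $\Pi$ is nonincreasing, the two bounds extend to all smaller and all larger orders, respectively. ∎
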